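# On Riddled and Intermingled Basins in Neural Network Training: a Topological and Metric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves that gradient descent on a neural network can have riddled basins, a phenomenon so far supported by numerical evidence. Training is viewed as a classifier that maps each initialization to an outcome, so that its stability depends upon the density of the outcome classes. The model is a ReLU network with fixed output weights, square loss and weight decay. For almost every sign-symmetric dataset with positive labels, in any dimension and at any width of at least two, there is an interval of step sizes for which a set of initializations of positive measure has no stable point. For nearly orthonormal data, training succeeds on an open dense subset of a box and yet fails on almost all of its volume. The uncertainty exponent is computed exactly, and it vanishes with the weight decay. Finally, two neurons suffice to produce any finite number of intermingled basins with different predictions.

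## 1 Introduction

Reproducibility is a basic requirement for Machine Learning: two training runs started from almost the same weights are expected to give comparable models. However, neural networks are often trained at step sizes for which local descent is not guaranteed [6], and gradient descent can then be chaotic [5][9]. Experiments show a fractal boundary between the step sizes at which training succeeds and those at which it fails [17][12].

Ly and Gong [13] report a more severe phenomenon. Their simulations indicate *riddled* basins: an outcome has positive probability, but every neighborhood of an initialization leading to it contains a set of positive measure leading elsewhere. They also measure an uncertainty exponent close to zero, so that extra precision barely improves reproducibility.

Riddled and intermingled basins are classical for other dynamical systems [1][8][14]. For training, the closest rigorous work is that of Liang and Montúfar [11], who study chaotic and self-similar convergence boundaries in matrix factorization. Those results do not show that unstable initializations have positive measure, and the conditions for riddling in [13] are checked numerically. To our knowledge, it has remained open to prove riddling, or to determine its exponent, for the training of any neural network.

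This work provides such proofs for ReLU networks. The starting point is the observation of Pedroza [15] that one dense class deprives all other classes of stable points. There it concerns the inputs of a model and is illustrated by the rational and irrational numbers. Here it is applied to the training algorithm itself, and it is combined with volume estimates showing that the resulting instability is not confined to a null set.

## 2 Defining Stability of Training

**Definition 1.** Let a dataset be a finite list of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, with repetitions allowed. For a width $m\ge2$, a fixed threshold $\tau$ and weights $\theta=(w_1,\dots,w_m)\in\mathbb R^{md}$, put
$$f_\theta(x)=\frac1m\sum_{i=1}^m(\langle w_i,x\rangle-\tau)_+,\qquad L(\theta)=\frac12\sum_{(x,y)}(f_\theta(x)-y)^2+\frac{\lambda}{2m}|\theta|^2 .$$
Gradient descent is the map $G(\theta)=\theta-\eta m\nabla L(\theta)$, where the derivative of $(\cdot)_+$ at $0$ is taken to be $0$. Throughout, $\eta,\lambda>0$ and $\rho:=1-\eta\lambda\in(0,1)$.

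For $\tau=0$ this is, up to scaling, the sum of ReLUs studied for instance in [16].

**Note 1.** The hyperplanes $\langle w_i,x\rangle=\tau$ are called *kinks*, and the components of their complement are called *cells*. On each cell $G$ is affine. It is called *regular* if all these affine pieces are invertible, which excludes finitely many $\eta$ for given data and $\lambda$. If $G$ is regular, the set $Z$ of initializations whose orbit meets a kink lies in countably many hyperplanes.

**Note 2.** The mean neuron is $z=\frac1m\sum_iw_i$ and the deviations are $v_i=w_i-z$. Lebesgue measure is written $\operatorname{vol}$. Constants $C$ may change from line to line.

**Definition 2.** Let the initializations be partitioned into classes according to the outcome of training, and let $Q\subset\mathbb R^{md}$ be open.

- i) A point is *stable* if some ball around it lies in its class [15].
- ii) A class $D$ is *riddled* in $Q$ if $\operatorname{vol}(D\cap Q)>0$ and $\operatorname{vol}(U\setminus D)>0$ for every nonempty open $U\subset Q$.
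- iii) Classes $D_1,\dots,D_k$ are *intermingled* in $Q$ if $\operatorname{vol}(U\cap D_l)>0$ for every such $U$ and every $l$.

**Definition 3.** A problem is *paired* if $\tau=0$ and the dataset consists of $(x_j,y_j^+)$ and $(-x_j,y_j^-)$ for $j=1,\dots,n$, where $x_j\ne0$ and $y_j^++y_j^->0$. Let $\mu$ be the largest eigenvalue of $H=\sum_jx_jx_j^\top$, and put
$$A=\rho I-\eta H,\qquad \beta=\eta\mu-\rho,\qquad \eta_c=\frac2{\mu+\lambda}.$$
The *collapse class* $D$ consists of the initializations whose orbit is bounded and satisfies $v_i\to0$ for all $i$.

On $D$ the network degenerates to a single neuron. The eigenvalues of $A$ lie in $[-\beta,\rho]$, the smallest is $-\beta$, and $\beta>1$ exactly when $\eta>\eta_c$.

With $s_{ij}=\operatorname{sgn}\langle w_i,x_j\rangle$, one step off the kinks reads
$$w_i'=\rho w_i+\eta\sum_js_{ij}\big(y_j^{s_{ij}}-f_\theta(s_{ij}x_j)\big)x_j.\tag{2.1}$$
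A state is *aligned* if it is off the kinks and $s_{ij}=s_j$ does not depend on $i$. In that case $s_jf_\theta(s_jx_j)=\langle z,x_j\rangle$, and (2.1) becomes
$$z'=T(z):=Az+\eta\sum_js_jy_j^{s_j}x_j,\qquad v_i'=\rho v_i,\qquad s_j=\operatorname{sgn}\langle z,x_j\rangle.\tag{2.2}$$

**Example 1.** Let two neurons learn $|x|$ from the points $(1,1)$ and $(-1,1)$. A state is aligned when $|z|>|v_1|$, and then $T(z)=\eta\operatorname{sgn}z-\beta z$. For $1<\beta<2$, the mean follows an expanding interval map while the neurons approach each other. They can take opposite signs, as fitting the data requires, only if the mean falls in the shrinking window $|z|\le|v_1|$.

## 3 Dense Sets and Implications for Training

This section shows that, above $\eta_c$, the complement of the collapse class is dense.

**Lemma 1.** *In a paired problem, an open set that meets the kink $\langle w_i,x_j\rangle=0$ has a nonempty open subset on which two neurons have opposite signs on $x_j$.*

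Start from a point of the set on the kink. Move another neuron slightly so that its product with $x_j$ is nonzero. Then move $w_i$ slightly to give it the opposite sign. Both inequalities are strict. QED.

**Lemma 2.** *In a paired problem with $\eta>\eta_c$ and $G$ regular, the class $D$ is meagre.*

First, it is shown that an orbit in $D\setminus Z$ is eventually aligned. Consider a state off the kinks that is not aligned and has all $|v_i|\le\varepsilon$. Choose $i,i'$ such that $S=\{j:s_{ij}\ne s_{i'j}\}$ is nonempty. For $j\in S$, every neuron has product $O(\varepsilon)$ with $x_j$, so $f_\theta(\pm x_j)=O(\varepsilon)$. By (2.1),
$$w_i'-w_{i'}'=\eta\sum_{j\in S}s_{ij}(y_j^++y_j^-)x_j+O(\varepsilon).$$
The sum is nonzero because its inner product with $w_i$ is positive. There are finitely many such sums, so their norms have a positive lower bound. Hence infinitely many unaligned states are incompatible with $v_i\to0$.

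Next, let $N_R$ be the set of states whose whole orbit is aligned and has norm at most $R$. Assume that $N_R$ is dense in an open ball $U$. Suppose inductively that $G^t$ is affine and invertible on $U$. Then $G^t(U)$ is open and convex, and aligned states are dense in it. By Lemma 1 it meets no kink, so it lies in one aligned cell, and the induction continues.

By (2.2), the diameter of $G^t(U)$ is therefore at least a constant times $\beta^t$. But a dense subset of $G^t(U)$ has norm at most $R$, a contradiction. Thus $N_R$ is nowhere dense.

Finally, $D$ is covered by $Z$ and by the preimages of the sets $N_R$, $R\in\mathbb N$, under countably many invertible affine maps. QED.

**Corollary 1.** *Under the assumptions of Lemma 2, $D$ has no stable point.*

Indeed, $D^c$ is dense by Baire's theorem, so no ball lies in $D$. This last step is Lemma 1 of [15]. QED.

## 4 Measuring the Unstable Set

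Corollary 1 would have no consequence for random initialization if $D$ were null. This section shows that it need not be.

### 4.1 Positive measure

**Definition 4.** Consider a paired problem with $\eta>\eta_c$. Let $E$ be the span of the eigenvectors of $A$ with eigenvalue below $-1$, and assume that no $x_j$ is orthogonal to $E$. A *trap* is a nonempty bounded open convex set $B\subset\mathbb R^d$ such that $T(z)\in B$ whenever $z\in B$ and all $\langle z,x_j\rangle\neq0$. Its *box* of radius $r$ is
$$Q_r=\{\theta: z\in B,\ \max_i|v_i|<r\}.$$
Let $K_t\subset Q_r$ consist of the initializations aligned at times $0,\dots,t-1$, and let $K=\bigcap_tK_t$.

By (2.2), $K\subset D$. The next lemma bounds how often the mean comes close to a kink. Its counting argument follows the entropy bounds for piecewise affine maps in [2][10].

**Lemma 3.** *Let $B$ be a trap and $\gamma>1$. There is $C$ such that, for all $t\ge0$, all $j$, $a\in\mathbb R$ and $\varepsilon>0$,*
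$$\operatorname{vol}\{z\in B: T^tz\text{ is defined and }|\langle T^tz,x_j\rangle-a|\le\varepsilon\}\le C\gamma^t\varepsilon .$$

Call a *$t$-cylinder* a set of points $z$ with prescribed signs $s_j$ at times $0,\dots,t-1$. It is open and convex, and $T^t$ is affine on it with linear part $A^t$. Put $J=|\det(A|_E)|$, and choose $k\ge1$ with $2^d(nk+1)^d\le\gamma^k$.

The $k$-cylinders are bounded by finitely many hyperplanes, with normals among the $nk$ nonzero vectors $A^ix_j$, $0\le i<k$. Take a ball whose diameter is smaller than the distance between any two distinct parallel hyperplanes of this family. It meets at most $nk$ of them, and hence at most $(nk+1)^d$ of the $k$-cylinders.

Consider cubes in planes parallel to $E$, with edges along eigenvectors of $A$, and of a fixed size that fits in such a ball. The image of one cube under $A^k$ is covered by at most $2^dJ^k$ of these cubes. By induction on $l$, a cube meets at most
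$$\big(2^d(nk+1)^dJ^k\big)^l\le(\gamma J)^{kl}$$
of the $kl$-cylinders. Each further step multiplies the count by at most $2^n$. Thus every slice of $B$ parallel to $E$ meets at most $C(\gamma J)^t$ of the $t$-cylinders.

On each of these pieces, $T^t$ multiplies volume along $E$ by $J^t$ and takes values in one slice of $B$. Since $x_j$ is not orthogonal to $E$, the slab $|\langle\cdot,x_j\rangle-a|\le\varepsilon$ meets that slice in volume at most $C\varepsilon$. Each piece therefore contributes at most $C\varepsilon J^{-t}$. Sum over the pieces and integrate over the slices. QED.

**Lemma 4.** *Let $B$ be a trap and $1<\gamma<1/\rho$. There is $C$, independent of $r$ and $t$, such that*
$$\operatorname{vol}(K_t\setminus K)\le Cr(\gamma\rho)^t\operatorname{vol}(Q_r).$$
*In particular, $\operatorname{vol}(K)\ge(1-Cr)\operatorname{vol}(Q_r)$.*

If $\theta\in K_s\setminus K_{s+1}$, the neurons at time $s$ are $T^sz+\rho^sv_i$. For some $j$, their products with $x_j$ are neither all positive nor all negative. Hence $|\langle T^sz,x_j\rangle|\le|x_j|r\rho^s$. Apply Lemma 3 and sum over $j$ and $s\ge t$. The last claim is the case $t=0$. QED.

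**Theorem 1.** *Consider a paired problem with $0<\lambda<\mu$. Assume that $\mu$ is simple and that its unit eigenvector $e$ is orthogonal to no $x_j$. Then there is $\eta_1>\eta_c$ such that:*

- *i) for $0<\eta<\eta_c$, the class $D$ has stable points;*
- *ii) for $\eta_c<\eta<\eta_1$, a trap exists, $\operatorname{vol}(D)>0$, and $D$ has no stable point.*

[i)] Up to a constant,
$$L(z,\dots,z)=\tfrac12\langle z,(H+\lambda I)z\rangle-\sum_j\max\{y_j^+\langle z,x_j\rangle,\,-y_j^-\langle z,x_j\rangle\}.$$
This is a minimum of finitely many strictly convex quadratics. At a global minimizer $z_*$, every quadratic attaining the minimum has zero gradient. If $\langle z_*,x_j\rangle=0$, two of these gradients would differ by $(y_j^++y_j^-)x_j\neq0$.

So $(z_*,\dots,z_*)$ is a fixed point in an aligned cell. For $\eta<\eta_c$ the map (2.2) is a contraction there, and a ball around this point lies in $D$.

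[ii)] Restrict $\eta$ to a short interval $[\eta_c,\eta_2]$ on which $\rho>0$ and the norm of $A$ on $e^\perp$ is at most some $q<1$. The radii below are chosen uniformly on this interval.

Write $z=ue+z_\perp$. The sum in (2.2) is bounded, so the condition $|z_\perp|<R_\perp$ is preserved when $R_\perp$ is large. Under this condition, large $|u|$ forces $s_j=\operatorname{sgn}u\cdot\operatorname{sgn}\langle e,x_j\rangle$. Then $u'=-\beta u+\eta(o+c\operatorname{sgn}u)$, where
$$o=\sum_j\tfrac12(y_j^+-y_j^-)\langle e,x_j\rangle,\qquad c=\sum_j\tfrac12(y_j^++y_j^-)|\langle e,x_j\rangle|>0 .$$

Put $\tilde u=u-o/(\mu+\lambda)$, and recall that $1+\beta=\eta(\mu+\lambda)$. There is $R_0$ such that $|\tilde u|\ge R_0$ implies $|\tilde u'|=\beta|\tilde u|-\eta c$. There is also $R_1>R_0$ such that $|\tilde u|<R_0$ implies $|\tilde u'|<R_1$.

Hence $\{|\tilde u|<R_1,\ |z_\perp|<R_\perp\}$ is a trap as soon as $0<(\beta-1)R_1\le\eta c$. This holds on some interval $(\eta_c,\eta_1)$, where $E=\mathbb Re$. Decrease $\eta_1$ so that $G$ is regular throughout. Lemma 4 and Corollary 1 give the conclusion. QED.

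**Note 3.** The assumptions on $\mu$ and $e$ hold for almost all inputs. Indeed, for almost every $x_j$, adding $x_jx_j^\top$ to the other terms of $H$ strictly increases the top eigenvalue. Then no top eigenvector is orthogonal to $x_j$, which also forces $\mu$ to be simple.

### 4.2 The uncertainty exponent

Following [7], sensitivity is measured by the volume of initializations whose outcome is changed by a small perturbation.

**Theorem 2.** *Let $B$ be a trap, let $r$ be such that $\operatorname{vol}(K)>0$, and put*
$$\omega(\varepsilon)=\sup_{|h|\le\varepsilon}\operatorname{vol}\{\theta\in K:\theta+h\in Q_r\setminus K\}.$$
*Then*
$$\lim_{\varepsilon\to0}\frac{\ln\omega(\varepsilon)}{\ln\varepsilon}=\varphi:=\frac{\ln(1/\rho)}{\ln(\beta/\rho)}.$$

Both bounds use the identity $\rho^t=((\rho/\beta)^t)^\varphi$.

[Upper bound on $\omega$] Fix $1<\gamma<1/\rho$ and $|h|\le\varepsilon$. By Lemma 4, the points with $\theta+h\in K_t\setminus K$ have volume at most $C(\gamma\rho)^t$.

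Suppose instead that $\theta\in K$ and $\theta+h\in Q_r\setminus K_t$. The signs of the two orbits first differ at some time $s<t$. By (2.2), the two states are then at distance at most $\beta^s\varepsilon$. So, for some $i$ and $j$,
$$|\langle T^sz+\rho^sv_i,x_j\rangle|\le|x_j|\beta^s\varepsilon .$$
Apply Lemma 3 for each fixed $v$, and sum over $i$, $j$ and $s<t$. Altogether,
$$\omega(\varepsilon)\le C\gamma^t(\rho^t+\beta^t\varepsilon).$$
Take the least $t$ with $(\rho/\beta)^t\le\varepsilon$. This gives $\omega(\varepsilon)\le C\varepsilon^{\varphi-\ln\gamma/\ln(\beta/\rho)}$, and $\gamma$ can be arbitrarily close to $1$.

[Lower bound on $\omega$] Let $e$ be a unit vector with $Ae=-\beta e$. Consider the lines $\ell$ along which $v$ is fixed and $z$ moves in direction $e$, with length measured in $z$. By Fubini's theorem, there are $c_0>0$ and a family of such lines, of positive measure, on which $K\cap\ell$ has length at least $c_0$ and
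$$\max_i\langle v_i,x_j\rangle-\min_i\langle v_i,x_j\rangle\ge c_0\quad\text{for all }j.$$
Fix one of these lines and put $R=\operatorname{diam}B$. The set $K_t\cap\ell$ is a finite union of open intervals, one for each sign history, each of length at most $R\beta^{-t}$.

Take points in two consecutive intervals, and let $s<t$ be the first time their signs differ, say on $x_j$. By convexity, the segment joining them has one sign history before time $s$. Along it, the products $\langle w_i,x_j\rangle$ at time $s$ are affine functions with a common slope of modulus at most $|x_j|\beta^s$. They all change sign, and the extreme ones differ by at least $c_0\rho^s$. Hence the two intervals are separated by a gap of length at least $c_1(\rho/\beta)^t$, for a constant $0<c_1\le R$.

Put $\delta=\varepsilon/\sqrt m$ and $h=(\delta e,\dots,\delta e)$. Take the largest $t$ with $\delta\le c_1(\rho/\beta)^t$. Let $I$ be any of the intervals except the last, and let $a_I$ be the length of $K\cap I$.

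An arithmetic progression of step $\delta$ has at most $2R\beta^{-t}/\delta$ points in $I$. So the residues modulo $\delta$ that occur in $K\cap I$ have measure at least $a_I\delta\beta^t/(2R)$. For each such residue, take its last point in $K\cap I$. Adding $h$ sends this point into $I\setminus K$ or into the following gap, and therefore into $Q_r\setminus K$.

Summing over $I$ gives length at least $(c_0-R\beta^{-t})\delta\beta^t/(2R)$. Moreover,
$$\delta\beta^t>c_1(\rho/\beta)\rho^t\ge c_1(\rho/\beta)(\delta/c_1)^\varphi .$$
Integrating over the lines yields $\omega(\varepsilon)\ge c_2\varepsilon^\varphi$ for small $\varepsilon$, with $c_2>0$. QED.

## 5 Stronger Forms of Instability

In general, an orbit that loses alignment may collapse again later. This section treats two settings in which its fate can be determined.

### 5.1 Riddled basins

Assume that
$$1+\rho<\eta<\min\Big\{2+\rho,\ \frac{m(1+\rho)}{m-1}\Big\},\qquad \frac{m\rho}\eta\notin\mathbb Z.\tag{5.1}$$
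For each $0<\lambda<1$, this holds on an interval of step sizes just above $2/(1+\lambda)$.

**Theorem 3.** *Let $n\le d$ and assume (5.1). There are $\alpha,r_0>0$ such that every paired problem with*
$$|\langle x_j,x_k\rangle-\mathbf 1_{j=k}|\le\alpha,\qquad |y_j^\pm-1|\le\alpha$$
*has a trap whose boxes $Q_r$, $r\le r_0$, satisfy the following.*

- *i) From an open dense subset of $Q_r$, disjoint from $D$, gradient descent converges to a strict local minimizer at which every training residual has modulus below $m\lambda$.*
- *ii) Up to a null set, $D\cap Q_r=K$. This set fills a fraction at least $1-Cr$ of $Q_r$. From each point of $K$, the network outputs $0$ on half of the training inputs at every iteration.*

*In particular, for small $r$, the class $D$ is riddled in $Q_r$ and has uncertainty exponent $\varphi$.*

Call $(\langle w_i,x_j\rangle)_{i\le m}$ the *column* $j$. For small $\alpha$ the $x_j$ are linearly independent and span $E$. The components of the neurons orthogonal to $E$ are multiplied by $\rho$ at each step, so only the columns matter.

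By (2.1), while the state is off the kinks and the columns stay in a fixed bounded set, each column evolves, up to an error $O(\alpha)$, by
$$\Phi(u)_i=\rho u_i+\eta s_i\Big(1-\frac1m\sum_l(s_iu_l)_+\Big),\qquad s_i=\operatorname{sgn}u_i .$$
Put $b=\eta-\rho\in(1,2)$ and fix $R$ with $\eta<R<\eta/(b-1)$. A column is *tight* if its mean lies in $(-R,R)$ and its entries are within $2r_0$ of the mean. It is *split* if it has entries of both signs. All columns are tight in $Q_{r_0}$. Two cases exist.

*A tight column is not split.* Then $\Phi$ sends its mean $\zeta$ to $\eta\operatorname{sgn}\zeta-b\zeta$, whose modulus is at most $\max\{\eta,bR-\eta\}<R$. The deviations are multiplied by $\rho$. So the column stays tight if $\alpha$ is small in terms of $r_0$. In particular,
$$B=\{z:|\langle z,x_j\rangle|<R\text{ for all }j,\ \operatorname{dist}(z,E)<1\}$$
is a trap.

*A tight column is split.* Then its entries are $O(r_0)$. Let $\Phi_s$ be the affine piece of $\Phi$ for its signs. Its linear part is symmetric, with eigenvalues among $\rho$ and $q_k=\rho-\eta k/m$, $1\le k<m$. By (5.1), these are nonzero and lie in $(-1,1)$.

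If $k$ entries have sign $s_i$, then
$$s_i\,\Phi_s^t(0)_i=\eta\,\frac{1-q_k^t}{1-q_k}\ge\frac\eta2(1-|q_k|)\qquad(t\ge1).$$
Since $\Phi_s$ is a contraction, induction shows that the column stays within $O(r_0+\alpha)$ of this orbit, provided $r_0$ and $\alpha$ are small. It therefore keeps its signs forever, with entries bounded away from zero after the first step.

The two cases keep all columns in a bounded set independent of $\alpha$, which justifies the error bound. The eigenvalues above, together with $-b$, show that $G$ is regular for small $\alpha$. An orbit from $Q_r\setminus(K\cup Z)$ acquires a split column, so it is not in $D$. In an aligned state, one of $f_\theta(x_j)$ and $f_\theta(-x_j)$ vanishes for each $j$. Together with Lemma 4, this proves ii).

For i), let $U\subset Q_r$ be nonempty and open. Among the open balls $U'\subset U$ and times $t$ such that each of $U',G(U'),\dots,G^t(U')$ lies in a single cell, choose a pair with the most split columns at time $t$. No later image of $U'$ meets a kink. Indeed, split columns avoid the kinks, and for any other column Lemma 1 would contradict maximality.

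Assume that some column is not split. In column coordinates, every later step then has linear part within $O(\alpha)$ of one fixed symmetric matrix. This matrix has eigenvalue $-b<-1$ on the means of the unsplit columns, and its other eigenvalues lie in $(-1,1)$. Consider the cone of vectors whose component in the eigenspace of $-b$ is at least as long as the remaining component. For small $\alpha$, this cone is preserved and that component is uniformly expanded. So the images of $U'$ are unbounded, a contradiction.

Thus all columns split. Each orbit from $U'$ then stays in one cell, away from its boundary, where $G$ is an affine contraction. It converges to a critical point, which is a strict local minimizer because $\nabla^2L\succeq(\lambda/m)I$ on cells.

For $\alpha=0$, an input that activates $k\ge1$ neurons has a residual of modulus $\lambda/(\lambda+k/m)<m\lambda$ at this point. The strict inequality persists for small $\alpha$. QED.

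**Example 2.** In Example 1, take $\eta=2.5$ and $\lambda=0.0004$. Then $\rho=0.999$, $\beta=1.501$ and $\varphi\approx0.0025$. Asymptotically, each halving of $\omega$ costs about $400$ further bits of precision in the initialization.

The same geometry appears when the initialization is fixed and the step size varies, as in the experiments of [17].

**Corollary 2.** *In Example 1, fix $0<\lambda<1$ and a sufficiently short compact interval $I$ of step sizes satisfying (5.1). For every $\delta>0$, there is a box $Q_r$ in which all initializations, except a fraction $\delta$, have both of the following properties:*

- *i) training converges to a global minimizer for every $\eta$ in an open dense subset of $I$;*
- *ii) training collapses for at least a fraction $1-\delta$ of the $\eta\in I$.*

*The boundary of the set of successful step sizes therefore fills at least a fraction $1-\delta$ of $I$.*

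Since $I$ is short, the same $B$ and $r_0$ serve for all $\eta\in I$. For each $\eta$, Lemma 4 gives $\operatorname{vol}(K)/\operatorname{vol}(Q_r)\to1$ as $r\to0$. Dominated convergence, Fubini's theorem and Markov's inequality give ii).

The minimum of $L$ on $w_1w_2\ge0$ is $(1+2\lambda)/(2+2\lambda)$. On each of the other two quadrants it is the smaller number $2\lambda/(1+2\lambda)$. So, by the preceding proof, an orbit that splits converges to a global minimizer.

Fix $\theta\in Q_r$ with $w_1w_2\neq0$, $v_1\neq0$ and $|z|\ne1/(1+\lambda)$. Assume that an open interval $I'\subset I$ contains no interval of successful step sizes.

Suppose inductively that, apart from finitely many $\eta\in I'$, the states before time $t$ are aligned with signs $s_0,\dots,s_{t-1}$ independent of $\eta$. The neurons at time $t$ are then given by polynomials $z_t\pm\rho^tv_1$ in $\eta$. These polynomials are nonzero, as evaluation at $\eta=0$ shows. Their product is never negative on $I'$, since this would give an interval of successful step sizes. Hence $|z_t|\ge\rho^t|v_1|>0$ on $I'$, so $z_t$ has a constant sign $s_t$, and the induction continues.

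For all but countably many $\eta\in I'$, the recursion $z_{t+1}=\eta s_t-\beta z_t$ thus holds with $z_t$ bounded. Solving it backwards gives
$$z=\frac{1+\beta}{1+\lambda}\sum_{t\ge0}(-1)^ts_t\,\beta^{-t-1}.$$
The right side is analytic in $\beta>1$, so the identity holds for all $\beta>1$. Letting $\beta\to\infty$ gives $|z|=1/(1+\lambda)$, a contradiction. QED.

### 5.2 Intermingled basins

In Theorem 3 the successful class still has stable points. The next result gives an open set with no stable point at all, even after changing the classes on a null set.

**Theorem 4.** *Let $m=2$, $d=1$ and $\tau=1$. For every $k\ge2$ and $\rho\in(0,1)$, there are a dataset with $4k$ distinct inputs, parameters $\eta,\lambda$ with $1-\eta\lambda=\rho$, and a nonempty open set $Q\subset\mathbb R^2$ such that the classes*
$$D_l=\{\theta: f_{G^t(\theta)}(1)\in(6l-2,\,6l)\text{ for all large }t\},\qquad l=1,\dots,k,$$
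*cover almost all of $Q$ and are intermingled in $Q$.*

[The dataset] Take inputs $1/\kappa_j$ with $\kappa_j>0$, multiplicities $n_j$ and labels $y_j$. Off the kinks,
$$w_i'=\rho w_i-\sum_{j:\kappa_j<w_i}h_j\,\frac{(w_1-\kappa_j)_++(w_2-\kappa_j)_+}2+\Gamma(w_i),\tag{5.2}$$
where $h_j=\eta n_j/\kappa_j^2$ and $\Gamma(w)=\sum_{\kappa_j<w}\eta n_jy_j/\kappa_j$.

If the $\kappa_j$ are rational, any positive rational $h_j$ can be realized by choosing $\eta$ and the $n_j$. One then sets $\lambda=(1-\rho)/\eta$. The labels give $\Gamma$ any prescribed value on each interval between consecutive $\kappa_j$, and beyond the last one.

Fix a rational $a\in(1,1+\rho)$. Let the $\kappa_j$ be
$$6l-3,\quad 6l-a,\quad 6l,\quad 6l+a\qquad(l=1,\dots,k).$$
Choose $\max\{1,2\rho\}<b_0<b<2$ with $b+\rho$ rational. Give the kink $3$ the coefficient $h_j=b+\rho$, and give all other kinks a small rational coefficient $h$.

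Use the coordinates $z$ and $v=v_1$. On every cell with $w_1,w_2>3$, the linear part of $G$ is $\operatorname{diag}(-b,\rho)+O(h)$, independently of $\Gamma$. For small $h$ it is invertible, preserves the cone $|dv|\le|dz|$, and multiplies $|dz|$ by at least $b_0$ in that cone.

At *site* $l$, measure $w_1,w_2,z$ from $6l$. If both neurons lie in $(0,a)$, or both lie in $(-a,0)$, then $v'=\rho v$. Choose $\Gamma$ on these two intervals so that
$$z'=\operatorname{sgn}z-b_l^\pm z .$$
Here $\pm$ is the sign of $z$, and the slopes $b_l^\pm=b+O(h)$ lie in $[b,2)$. Let $p_l$ be the fixed point with $z=1/(1+b_l^+)$ and $v=0$.

In (5.2), $w_i'$ depends continuously on the other neuron. Hence the affine piece of $G$ on $(0,a)\times(-a,0)$ sends $(w_1,w_2)=(0,0)$ to $(1,-1)$. It sends $(1,-1)$ to $(1+\rho,-1-\rho)+O(h)$, which lies in $(a,3)\times(-3,-a)$. Choose $\Gamma$ on these last two intervals so that this point is sent exactly to $p_{l+1}$, with sites numbered modulo $k$. This fixes the dataset.

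[Moves] Let $Q^l=\{|z|<1,\ |v|<r\}$ at site $l$, with $r<a-1$, and let $Q=\bigcup_lQ^l$. Define a map $F$ on $Q$, off the lines $|z|=|v|$, as follows.

- If $\pm z>|v|$, put $F=G$. This *move of type $\pm$* stays in $Q^l$.
- If $|z|<\pm v$, put $F=G^3$. These two types of move are *jumps*.

For small $r$, each type of jump is affine, with linear part $\operatorname{diag}(-b^3,\rho^3)+O(h)$, and its extension sends the origin of site $l$ to $p_{l+1}$. For $v<0$ this follows by exchanging the neurons. Since $|z|<|v|$ before a jump, small $h$ ensures that $|v'|\le\rho|v|$. Thus $F$ takes values in $Q$, and $|v|<r\rho^t$ after $t$ moves. The orbits that meet the excluded lines form a null set.

Choose $\xi\in(2,b_0/\rho)$, and then an integer $N$ such that
$$\frac2\xi+\frac2{\xi^{N+1}}\le1,\qquad\sum_{s\ge N}(2\rho/b_0)^s<1 .$$
A jump lands within $O(r)$ of a fixed point. Decrease $r$ so that every jump is followed by at least $N$ moves of type $+$.

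[Almost every orbit settles] Let $W_t$ count the words of $t$ move types that obey this last rule. For $t>N$, $W_t\le2W_{t-1}+2W_{t-N-1}$. Hence $W_t\le C\xi^t$.

On a segment of $Q^l$ with $v$ constant, the points with a given word of length $t$ form an interval. On that interval, $F^t$ stretches $z$ by at least $b_0^t$. So the points that jump after exactly $t$ moves have total length at most $C\xi^t\cdot2r\rho^tb_0^{-t}$, which is summable.

By the Borel–Cantelli lemma and Fubini's theorem, almost every orbit jumps finitely often. It then enters one of the sets
$$K^l=\{\theta\in Q^l:\text{all moves from }\theta\text{ have type }\pm\}.$$
On $Q^l$ one has $f_\theta(1)=6l+z-1$, so such an orbit belongs to $D_l$.

[Intermingling] It now suffices to show that an open $U\subset Q$ meeting $D_l$ in positive measure also meets $D_{l+1}$ in positive measure. The iterates of $F$ have countably many invertible affine branches, each defined on an open set. After applying one of them and shrinking, one may assume that $U$ is a disc in $Q^l$ with $\operatorname{vol}(U\cap K^l)>0$.

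For a set of heights $v\ne0$ of positive measure, the chord of $U$ at height $v$ contains two points of $K^l$. By expansion, their words differ. Let $t$ be the length of their common prefix. The map $F^t$ is affine on the segment joining the two points, and the image lies at height $v_t=\rho^tv$. It contains the whole interval $|z|<|v_t|$, since its ends are on opposite sides of it.

The jump sends this interval to a segment $S\subset Q^{l+1}$. Its direction lies in the cone, its extent in $z$ is at least $2|v_t|$, and its heights have modulus at most $|v_t|$.

A point of $S\setminus K^{l+1}$ first satisfies $|z|\le|v|$ after some $s\ge N$ moves of type $\pm$. There are at most $2^s$ such words. Measured in $z$, these points therefore have length at most
$$\sum_{s\ge N}2^s\cdot2|v_t|\rho^sb_0^{-s}<2|v_t| .$$
Thus $S\cap K^{l+1}$ has positive length, and the original chord meets $D_{l+1}$ in positive length. Fubini's theorem completes the proof. QED.

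## 6 Discussion

The usual explanation of riddling, adopted in [13], relies on periodic orbits that repel transversally to an invariant subspace. Here, every aligned step contracts the transverse directions by $\rho$. The instability comes from the kinks, which separate arbitrarily close neurons by a fixed amount. Expansion makes such events dense, while weight decay makes their probabilities summable. Desynchronization by discontinuities is known for coupled maps [3], and attraction of stochastic training to sets of equal neurons is studied in [4].

The results have the following limits.

- The output layer is fixed, and both the ReLU activation and the weight decay are used in the proofs. The smooth network simulated in [13] is not covered.
- Theorems 1 to 3 assume inputs closed under a change of sign.
- For general paired data, the exponent in Theorem 2 concerns the event of remaining aligned. Theorem 3 identifies this event with collapse for nearly orthonormal data.
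- The boxes lie near the set of equal neurons. They have positive probability under Gaussian initialization, but this probability can be small for wide networks.
- The labels in Theorem 4 are tuned, and no robustness to their perturbation is claimed.

## 7 Conclusions

This work applied the link between dense classes and unstable points to the outcome of gradient descent. Just above the critical step size, the collapse class loses all of its stable points while keeping positive measure (Theorem 1). The sensitivity of alignment has exponent $\ln(1/\rho)/\ln(\beta/\rho)$, which tends to zero with the weight decay when $\beta$ stays away from $1$ (Theorem 2). For nearly orthonormal data, the collapse class is riddled by successful runs (Theorem 3), and on a two-point dataset the boundary of trainability has positive measure in the step size (Corollary 2). Finally, any finite number of distinct predictions can each have positive probability in every ball of an open set of initializations (Theorem 4). The extension to smooth activations and trained output layers remains open.
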